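\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate,1]{label={(\roman*)}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{\bf\Large Sharp minimax risk and sample complexity for sparse multi-reference alignment with collision-free signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
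\maketitle

\begin{abstract}
In multi-reference alignment (MRA) a signal of length $L$ is estimated from $n$ randomly shifted copies in Gaussian noise of level $\sigma$. For collision-free signals the minimax rate $\sigma^2/\sqrt n$ is known in the dihedral model, under extra conditions on the support and the mean, with constants depending on $L$ and on the sparsity.

We remove these conditions and treat both the cyclic and the dihedral model, uniformly in $L$. Over collision-free signals with at least $s_0\ge3$ nonzero entries, of modulus between $1$ and a constant, the minimax squared risk is $(1+O(\sigma^{-1/2}))\frac{s_0-1}{s_0-2}L\sigma^4/n$ once $n\gtrsim L(\sigma^4\log L+\sigma^6\log\sigma)$. This threshold is optimal up to a constant factor. We also determine the sample complexity at each sparsity $s$, with constants independent of $s$ and $L$. The answer is explicit for typical supports. In the worst case it has one further term, which counts sets with nearly the same differences.
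\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The model}

We regard a signal $\theta\in\R^L$ as a function on $\Z_L=\Z/L\Z$. Let $\G$ be either the cyclic group of shifts $x\mapsto x+g$, or the dihedral group, which also contains the reflections $x\mapsto g-x$. It acts on signals by permuting coordinates. In the MRA model one observes
\[
X_i=G_i\theta+\sigma\xi_i,\qquad i=1,\dots,n,
\]
where the $G_i$ are uniform on $\G$, the $\xi_i$ are standard Gaussian in $\R^L$, all of these are independent, and $\sigma$ is known. We write $P_\theta$ for the law of one observation $X$. Only the orbit of $\theta$ is identifiable, so the loss is $\rho(\theta,\phi)=\min_{G\in\G}\|\theta-G\phi\|$. The minimax risk and the sample complexity of a class $\mathcal S$ are
\[
\Risk_n(\mathcal S)=\inf_{\hat\theta}\sup_{\theta\in\mathcal S}\E_\theta\,\rho(\hat\theta,\theta),
\qquad
n^*(\mathcal S,\eps)=\min\{n\ge1:\Risk_n(\mathcal S)\le\eps\}.
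\]

\subsection{Earlier rates for MRA and sparsity}

For fixed $L$ and large $\sigma$, signals with full Fourier support need of order $\sigma^6$ samples \cite{BNR,PWBRS}. The dependence on dimension for dense signals is studied in \cite{RBO,DFZ}. Sparse signals can often be recovered from second moments, up to the symmetries of those moments, which suggests that $\sigma^4$ samples suffice \cite{BMS,BE}. For collision-free signals, Ghosh and Rigollet \cite[Theorems 4 and 8]{GR} give a pointwise bound of order $\sigma^2\sqrt{L/n}$ for the restricted maximum likelihood estimator (MLE) in the limit $n\to\infty$.

The minimax problem was posed by Ghosh, Mukherjee and Pan \cite{GMP}. Their main theorem states that the risk in the cyclic model is of order $\sigma^2/\sqrt n$ for fixed $L$. Their upper bound has a remainder $\sigma^{11}/n$, so it gives this rate only for $n\gtrsim\sigma^{18}$. A later version \cite{GMMP} points out that the first had overlooked two ambiguities of second moments: reflection, and unrelated sets with the same differences modulo $L$. That version passes to the dihedral model, confines the support to half of the circle, and keeps $|\sum_i\theta(i)|$ away from zero. It then proves the rate $\min\{1,\sigma^2/\sqrt n\}$ for $\sigma\gtrsim\sqrt L$, with constants depending on $L$ and on the sparsity. To our knowledge this is the best earlier result.

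Here we return to the unrestricted class of \cite{GMP}. We find the leading constant of the risk, the sample size from which it is valid, and the cost of each ambiguity.

\subsection{Collision-free signals and their difference sets}

For $S\subset\Z_L$ let $\D(S)=\{i-j:i,j\in S,\ i\ne j\}$. A set $S$ of size $s$ is \emph{collision-free} if $|\D(S)|=s(s-1)$, and a signal is collision-free if its support is. Fix $M>1$ and an integer $s_0\ge3$. For $s\ge3$, let $\T_s$ consist of the collision-free signals with exactly $s$ nonzero entries such that
\[
1\le|\theta(i)|\le M\ \text{ on the support},\qquad \|\theta\|\le\sigma .
\]
Put $\T=\bigcup_{s\ge s_0}\T_s$. This is the class of \cite{GMP}, rescaled so that the lower amplitude bound is $1$. We do not need the conditions $s_0\ge7$ and $s_0>2M^2$ imposed there. In the dihedral model we assume $M\ge2$, which is used only to have signals of sum zero at every sparsity.

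For collision-free sets $S,T$ of size $s$, let
\[
\tau(S,T)=\tfrac14|\D(S)\,\triangle\,\D(T)|.
\]
This pseudometric counts the unordered pairs in $T$ whose difference is not in $\D(S)$. Let $N_S(t)$ be the number of $\G$-orbits of collision-free $s$-sets $T$ with $\tau(S,T)\le t$, and define
\[
\Lambda_S=\max_{t\ge0}\frac{\log N_S(t)}{t+s^3/\sigma^2},\qquad \Lambda=\max_{S}\Lambda_S .
\]

Call a solution of $a_1+a_2+a_3=b_1+b_2+b_3$ \emph{trivial} if $b$ is a rearrangement of $a$. We say that a collision-free $s$-set $S$ is \emph{nearly $B_3$} if there are at most $s^3/300$ nontrivial solutions in $S^6$. Let $\T_s^*\subset\T_s$ be the signals with such supports. A uniformly random set of size $s=o(L^{1/4})$ is nearly $B_3$ with probability tending to one, since the expected numbers of collisions and of nontrivial solutions are $O(s^4/L)$ and $O(s^6/L)$.

\subsection{Main Results}

The results below hold for both choices of $\G$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $M$. Their values may change between occurrences. Put
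\[
n_0=L\,(\sigma^4\log L+\sigma^6\log\sigma).
\]

\begin{theorem}\label{main}
Suppose that $\sigma\ge M\sqrt{s_0}$ and $\T\neq\emptyset$. The following hold with constants depending only on $M$ and $s_0$.
\begin{enumerate}
\item If $n\ge Cn_0$, then $\Risk_n(\T)\asymp\sigma^2\sqrt{L/n}$, and
\[
\inf_{\hat\theta}\sup_{\theta\in\T}\E_\theta\,\rho(\hat\theta,\theta)^2
=\big(1+O(\sigma^{-1/2})\big)\,\frac{s_0-1}{s_0-2}\cdot\frac{L\sigma^4}{n}.
\]
\item If $n\le cn_0$, then $\Risk_n(\T)\ge c\min\{1,\sigma^2\sqrt{L/n}\}^{1/2}$.
\item For $0<\eps\le c$,
\[
n^*(\T,\eps)\asymp L\Big(\frac{\sigma^4}{\eps^2}+\sigma^4\log L+\sigma^6\log\frac1\eps\Big).
\]
\end{enumerate}
\end{theorem}

For fixed $L$, the rate $\sigma^2/\sqrt n$ therefore sets in at $n\asymp\sigma^6\log\sigma$. Below that sample size the risk is at least of the order of the square root of this rate, capped at a constant. The second theorem gives the dependence on the sparsity. Signals in $\T_s$ have norm of order $\sqrt s$, so it covers all relative errors up to $c/\sqrt{\log s}$.

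\begin{theorem}\label{fixed}
Let $s\ge3$, $\sigma\ge M\sqrt s$ and $0<\eps\le c\sqrt{s/\log s}$. Whenever the class concerned is nonempty,
\begin{align*}
n^*(\T_s^*,\eps)&\asymp L\sigma^4\Big(\frac1{\eps^2}+\frac{\log L}{s}+\frac{\sigma^2}{s^3}\log\frac{\sqrt s}{\eps}\Big),\\
n^*(\T_s,\eps)&\asymp L\sigma^4\Big(\frac1{\eps^2}+\frac{\log L}{s}+\frac{\sigma^2}{s^3}\log\frac{\sqrt s}{\eps}+\Lambda\Big).
\end{align*}
\end{theorem}

The four terms pay for the amplitudes, the location of the support, the reflection or global sign, and the choice among sets with nearly equal differences. We do not have a closed formula for $\Lambda$. Already for $L=s^2-s+1$, the number $N_S(0)$ counts the orbits of all perfect difference sets modulo $L$. Section \ref{counting} bounds $\Lambda$ and shows that it cannot be omitted.

Both theorems follow from the next two. From now on we write
\[
\mu=\frac{n}{L\sigma^4},\qquad w=\frac{s^3}{\sigma^2}.
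\]

\begin{theorem}\label{upper}\leavevmode
\begin{enumerate}
\item For each $s\ge3$ there is an estimator with the following property. If $\theta\in\T_s$ has support $S$ and $\mu\ge C(s^{-1}\log L+\Lambda_S)$, then
\[
\E_\theta\,\rho(\hat\theta,\theta)\le C\big(\mu^{-1/2}+\sqrt s\,e^{-c\mu w}\big).
\]
\item There is an estimator such that, for $n\ge Cn_0$, all $s\ge3$ and all $\theta\in\T_s$,
\[
\E_\theta\,\rho(\hat\theta,\theta)^2\le(1+C\sigma^{-1/2})\,\frac{s-1}{(s-2)\mu}.
\]
\end{enumerate}
\end{theorem}

Both estimators use empirical moments, and we make no claim about the MLE. The one in (ii) needs only thresholding, one convex program and one linear least squares problem.

\begin{theorem}\label{lower}
Let $s\ge3$ and $\sigma\ge M\sqrt s$. Let $\mathcal S$ be $\T_s$ or $\T_s^*$, and suppose that it is nonempty.
\begin{enumerate}
\item $\Risk_n(\mathcal S)\ge c\min\{\sqrt s,\mu^{-1/2}\}$.
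\item If $\mu\ge\sigma^2$, the minimax squared risk over $\mathcal S$ is at least $(1-C_s\sigma^{-1/2})\frac{s-1}{(s-2)\mu}$, where $C_s$ depends only on $s$ and $M$.
\item $\Risk_n(\mathcal S)\ge c\sqrt s\,e^{-C\mu w}$.
\item $\Risk_n(\mathcal S)\ge c\sqrt{s/\log s}$ if $\mu\le cs^{-1}\log L$. For $\mathcal S=\T_s$ the same holds if $\mu\le c\Lambda$.
\end{enumerate}
\end{theorem}

Section \ref{prelim} collects the analytic and combinatorial tools. Theorems \ref{upper} and \ref{lower} are proved in Sections \ref{up} and \ref{low}. Section \ref{final} deduces the main theorems, and also finds the dependence on $L$ for the restricted class of \cite{GMMP}.

\section{Preliminaries}\label{prelim}

Let $S$ be collision-free of size $s\ge3$. Then $2s\le s(s-1)<L$, and an equation $a+b=a'+b'$ in $S$ forces $\{a,b\}=\{a',b'\}$. Hence
\begin{equation}\label{meet}
|S\cap GS|\le1\ \text{ for a shift }G\ne\mathrm{id},\qquad |S\cap GS|\le2\ \text{ for a reflection }G.
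\end{equation}
Thus a triple lies in $GS$ for at most one $G$. A pair with difference in $\D(S)$ lies in $GS$ for exactly one shift and one reflection, and it has the same preimage under both. Other pairs lie in no $GS$.

\subsection{Divergences and Moment Tensors}

Let $A_\theta(d)=\sum_x\theta(x)\theta(x+d)$ be the autocorrelation. The next lemma starts from the moment expansion of Bandeira, Niles-Weed and Rigollet \cite{BNR}. Collision-freeness lets us keep a factor $1/L$ in every term.

\begin{lemma}\label{chi}
Let $\theta,\phi$ be collision-free, with equal coordinate sums and norms at most $R\le\sigma$. Then
\[
D_{\rm KL}(P_\theta\|P_\phi)\le\chi^2(P_\theta\|P_\phi)\le
\frac{e^{R^2/2\sigma^2}}{L\sigma^4}\Big(\frac12\|A_\theta-A_\phi\|^2+\frac{CR^4b^2}{\sigma^2}\Big)
\]
with $b=R$. If the supports are equal, one may take $b=\|\theta-\phi\|$.
\end{lemma}

\begin{proof}
A dihedral observation is a randomly reflected cyclic one. By data processing it suffices to treat the cyclic group. Let $\ell_\theta=dP_\theta/dP_0$. Write $\theta=\bar\theta+\theta^\circ$ and $\phi=\bar\theta+\phi^\circ$, where $\bar\theta$ is the common projection on the constant vectors. Then $\ell_\theta=\ell_{\bar\theta}\ell_{\theta^\circ}$ and $\ell_\phi=\ell_{\bar\theta}\ell_{\phi^\circ}$. Under $P_0$ the factor $\ell_{\bar\theta}$ is independent of the other two, with mean $1$ and second moment at least $1$. Jensen's inequality gives $\ell_{\phi^\circ}\ge e^{-R^2/2\sigma^2}$. Therefore
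\[
e^{-R^2/2\sigma^2}\chi^2(P_\theta\|P_\phi)\le\E_0(\ell_{\theta^\circ}-\ell_{\phi^\circ})^2\le\E_0(\ell_\theta-\ell_\phi)^2=\sum_{k\ge1}\frac{\|\Delta_k\|^2}{\sigma^{2k}k!},
\]
where $\Delta_k=\E_G[(G\theta)^{\otimes k}-(G\phi)^{\otimes k}]$. The last equality follows by expanding $\E_0\ell_\theta\ell_\phi=\E_G e^{\langle\theta,G\phi\rangle/\sigma^2}$.

We have $\Delta_1=0$ and $L\|\Delta_2\|^2=\|A_\theta-A_\phi\|^2$. It remains to show that $L\|\Delta_k\|^2\le2k^2R^{2k-2}b^2$ for $k\ge3$. For $b=R$ this follows from
\[
L\|\E_G(G\theta)^{\otimes k}\|^2=\sum_dA_\theta(d)^k=\|\theta\|^{2k}+\sum_{i\ne j}(\theta(i)\theta(j))^k\le2R^{2k}
\]
and the same bound for $\phi$. If the supports agree, put $W=\theta^{\otimes k}-\phi^{\otimes k}$. By \eqref{meet},
\[
L\|\Delta_k\|^2=\sum_G\langle W,G^{\otimes k}W\rangle\le\|W\|^2+\Big(\sum_i|\theta(i)^k-\phi(i)^k|\Big)^2 .
\]
By telescoping and Cauchy--Schwarz, each of the two terms is at most $(kR^{k-1}\|\theta-\phi\|)^2$.
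\end{proof}

For $I\subset\Z_L$ write $x^I=\prod_{i\in I}x(i)$. Let $\Phi_j(\theta)=(\E_G(G\theta)^I)_{|I|=j}$ be the off-diagonal part of the $j$th moment tensor.

\begin{lemma}\label{var}
Let $\Psi=(\Psi_I)_{|I|=j}$ be $\G$-invariant and let $\|\theta\|\le\sigma$. Under $P_\theta$, the statistic $\sum_I\Psi_IX^I$ has mean $\langle\Psi,\Phi_j(\theta)\rangle$ and variance at most $2^j\sigma^{2j}\|\Psi\|^2$.
\end{lemma}

\begin{proof}
The mean follows from multilinearity. By invariance we may take $X=\theta+\sigma\xi$. The monomials $\xi^J$ are orthonormal, so the variance is
\[
\sum_{J\ne\emptyset}\sigma^{2|J|}\Big(\sum_{I\supset J}\Psi_I\theta^{I\setminus J}\Big)^2
\le\sum_J\sigma^{2|J|}\|\theta\|^{2(j-|J|)}\sum_{I\supset J}\Psi_I^2\le2^j\sigma^{2j}\|\Psi\|^2.\qedhere
\]
\end{proof}

We turn variance bounds into exponential bounds by the median-of-means device. Given $\delta>0$ and $V\ge\delta^2$, cut the sample into as many disjoint blocks of size $\lceil4V/\delta^2\rceil$ as possible. A statistic $Y=Y(X)$ \emph{passes} if its average is positive on more than half of the blocks. The statistics $Y$ and $-Y$ cannot both pass. If $\E Y\ge\delta$ and $\Var Y\le V$, each block fails with probability at most $1/4$, and Hoeffding's inequality gives
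\begin{equation}\label{mom}
P(Y\text{ does not pass})\le2\exp(-n\delta^2/40V).
\end{equation}

\subsection{Separation of Collision-Free Signals}

In this subsection $S$ and $T$ are collision-free of size $s$, and $k(S,T)=\min_{G\in\G}|T\setminus GS|$. We show that pairs separate nearby supports and triples separate distant ones.

\begin{lemma}\label{pairs}
If $k=|T\setminus S|\le s/8$, then $\tau(S,T)\ge ks/2$.
\end{lemma}

\begin{proof}
Fix $b\in T\setminus S$. Suppose that $z\in S\cap T$ satisfies $b-z=x-y$ with $x,y\in S$. Since $T$ is collision-free and $b\notin S$, one of $x,y$ lies in $S\setminus T$. For each $x\in S\setminus T$, the equation $z-y=b-x\ne0$ allows at most one $z$. For each $y\in S\setminus T$, the equation $z+x=b+y$ allows at most two. So $b-z\notin\D(S)$ for at least $s-4k\ge s/2$ points $z\in S\cap T$. Now sum over $b$.
\end{proof}

\begin{lemma}\label{triples}
At least $\frac{k(S,T)}{3s}\binom s3$ triples of $T$ lie in no $GS$ with $G\in\G$. If $k(S,T)>s/8$, this number exceeds $s^3/648$.
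\end{lemma}

\begin{proof}
Call a triple covered if it lies in some $GS$. Put $k=k(S,T)$ and $r=s-k$. Suppose first that $r-2\le(s-2)/3$. A pair of $T$ lies in at most two sets $GS$, so at most two thirds of the triples of $T$ through it are covered. At least $\frac13\binom s3$ triples are then uncovered.

Otherwise $r(r-2)\ge s(s-2)/9$. We may assume that $|S\cap T|=r$. Fix $z\in T\setminus S$. If $\{x,y,z\}\subset GS$ with distinct $x,y\in S\cap T$, then \eqref{meet} shows that $G$ is a reflection and $S\cap GS=\{x,y\}$. Two different reflections of $S$ through $z$ have no other common point. These pairs $\{x,y\}$ are therefore disjoint, and there are at most $r/2$ of them. Summing over $z$ gives at least $kr(r-2)/2\ge\frac k{3s}\binom s3$ uncovered triples. The last assertion uses $\binom s3\ge(s/3)^3$.
\end{proof}

A \emph{pattern} is a collision-free vector in $\{0,\pm1\}^L$ with $s$ nonzero entries. A \emph{move} deletes one nonzero entry and inserts an entry $\pm1$, possibly at the same place. At most $2sL\le L^2$ moves are available at each step. For patterns $u,v$ and $j\in\{2,3\}$, let $t_j=t_j(u,v)$ count the $j$-subsets $I$ of the support of $v$ for which no $G\in\G$ satisfies $(Gu)^I=v^I$.

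\begin{lemma}\label{dich}
Either $v$ is obtained from some $Gu$ by at most $4t_2/s$ moves, or $st_2+t_3\ge s^3/648$. We call $v$ \emph{near} $u$ in the first case and \emph{far} otherwise.
\end{lemma}

\begin{proof}
Let $S,T$ be the supports of $u,v$. If $k=k(S,T)>s/8$, apply Lemma \ref{triples}. Otherwise align $u$ so that $|T\setminus S|=k$. Suppose that $u$ and $v$ disagree at $j$ points of $S\cap T$ and agree at the other $j'=s-k-j$. A pair with one point of each kind is counted by $t_2$. With Lemma \ref{pairs} this gives $t_2\ge ks/2+jj'$.

If $j'\ge s/4$, then $k+j\le4t_2/s$, and $k+j$ moves suffice. If $j'<s/4$, then $j>5s/8$ and $j\ge3$ (for $s=3$ we have $k=j'=0$). Every triple of disagreement points is counted by $t_3$, so $t_3\ge\binom j3\ge(5s/24)^3$.
\end{proof}

\subsection{Sets with Nearly the Same Differences}\label{counting}

Bekir and Golomb \cite{BG} showed that a collision-free set of at least seven integers is determined by its differences, up to shift and reflection. Part (ii) below is a stable analogue in $\Z_L$ for nearly $B_3$ sets.

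\begin{lemma}\label{count}
Let $S$ be collision-free of size $s$.
\begin{enumerate}
\item $\Lambda_S\le2s^{-1}\log L+2\sigma^2s^{-2}\log s$.
\item If $S$ is nearly $B_3$, every collision-free $s$-set $T$ has at most $1100\,\tau(S,T)/s$ points outside some shift or reflection of $S$. Consequently $\Lambda_S\le2200\,s^{-1}\log L+1/w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\tau(S,T)\le t$, some point of $T$ lies in at most $2t/s$ of the pairs counted by $\tau$. Shift this point to $0$. Then all but at most $2t/s$ points of $T$ lie in $\D(S)\cup\{0\}$, which has at most $s^2$ elements. Hence $N_S(t)\le s^{2s}L^{2t/s}$.

(ii) Write $\tau=\tau(S,T)$, and take $k=k(S,T)$ for the dihedral group. At most $\tau s$ triples of $T$ have a difference outside $\D(S)$. For any other triple, each ordering $(x,y,z)$ gives
\[
x-y=a_1-b_1,\qquad y-z=a_2-b_2,\qquad z-x=a_3-b_3
\]
with $a_i\ne b_i$ in $S$ and $\sum a_i=\sum b_i$. Different ordered triples give different solutions, since $T$ is collision-free. If the solution is trivial, then $b=(a_2,a_3,a_1)$ or $b=(a_3,a_1,a_2)$. In the first case $x-a_1=y-a_2=z-a_3$, and in the second $x+a_3=y+a_1=z+a_2$. Either way the triple lies in a shift or reflection of $S$.

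So at most $\tau s+s^3/1800$ triples are uncovered. If $\tau\le s^2/1100$, this is less than $s^3/648$. Lemma \ref{triples} then gives $k\le s/8$, and Lemma \ref{pairs} gives $k\le2\tau/s$. If $\tau>s^2/1100$, the claim follows from $k\le s$. Counting moves from $S$ and from $-S$ yields $N_S(t)\le2L^{2200t/s}$.
\end{proof}

To see that $\Lambda$ is needed in Theorem \ref{fixed}, let $p$ be prime, let $s=p+1$, and suppose that $\nu=p^2+p+1$ divides $L$. Singer \cite{Singer} constructed an $s$-set $S\subset\Z_\nu$ with $\D(S)=\Z_\nu\setminus\{0\}$. Its dilates by units have the same differences, and only the units $1,p,p^2$ give shifts of $S$ \cite{GMW,HL}. (Dilation is used with $\nu=57$ in \cite[Example 1.3.1]{GMMP}.) There are at least $\sqrt\nu$ units. Viewing $\Z_\nu$ as a subgroup of $\Z_L$, we get $N_S(0)\ge p/6$ and $\Lambda\ge\sigma^2s^{-3}\log(p/6)$. For $\eps=c\sqrt{s/\log s}$ and large $\sigma$, this exceeds the other three terms by a factor that tends to infinity with $p$.

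\section{Uniform Rates of Convergence}\label{up}

Throughout this section $\theta\in\T_s$ has support $S$ and pattern $u=\sign\theta$. Note that $3\le s\le\sigma^2$. We first estimate the orbit of $u$, and then the amplitudes.

\subsection{Recovering the Pattern}

The first procedure is a tournament of pairwise tests, in the manner of Le Cam and Birg\'e \cite{Birge}; see \cite{LM} for median-of-means tournaments.

\begin{proposition}\label{tour}
For known $s$ there is an estimator of the orbit of $u$ whose error probability is at most $C(e^{-c\mu s}+e^{-c\mu w})$ whenever $\mu\ge C(s^{-1}\log L+\Lambda_S)$.
\end{proposition}

\begin{proof}
For a pattern $v$ outside the orbit of $u$, put
\[
\Psi_j=\Phi_j(u)-\Phi_j(v),\qquad
Y_{uv}=\sum_{j=2,3}\sigma^{-2j}\sum_{|I|=j}\Psi_{j,I}X^I,\qquad
\Delta^2=\sum_{j=2,3}\sigma^{-2j}\|\Psi_j\|^2 .
\]
By the remarks after \eqref{meet}, for every pattern the entries of $\Phi_2$ lie in $\{0,\pm1/L\}$ and those of $\Phi_3$ in $\{0,\pm1/|\G|\}$. Moreover $\|\Phi_j(u)\|^2=\|\Phi_j(v)\|^2\le\binom sj/L$, so $\Delta\le1$. The shifts of the sets counted by $t_j$ give $Lt_j$ distinct nonzero entries of $\Psi_j$. Hence
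\[
n\Delta^2\ge\tfrac14\mu\,(t_2+t_3/\sigma^2),
\]
which is positive by Lemma \ref{dich}.

The unknown amplitudes can only increase the mean of $Y_{uv}$. Indeed $\Psi_{j,I}\Phi_j(u)_I\ge0$ for each $I$, and $\Phi_j(\theta)_I$ is $\Phi_j(u)_I$ times a factor at least $1$. So Lemma \ref{var} gives
\[
\E_\theta Y_{uv}\ge\sum_j\sigma^{-2j}\langle\Psi_j,\Phi_j(u)\rangle=\Delta^2/2,\qquad \Var_\theta Y_{uv}\le16\Delta^2.
\]
Say that $u$ beats $v$ if $Y_{uv}$ passes with $\delta=\Delta^2/2$ and $V=16\Delta^2$. Define this in the same way for every two orbits of patterns. Since $Y_{vu}=-Y_{uv}$, at most one orbit beats all others. We output it if it exists, and an arbitrary orbit otherwise. By \eqref{mom}, the true pattern fails to beat $v$ with probability at most $2\exp(-c\mu(t_2+t_3/\sigma^2))$.

\textbf{Near patterns.} At most $L^{2l}$ orbits need exactly $l$ moves, and the near ones among them have $t_2\ge ls/4$. They contribute at most $\sum_{l\ge1}2L^{2l}e^{-c\mu ls}$. For $\mu s\ge C\log L$ this is at most $Ce^{-c\mu s}$.

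\textbf{Far patterns.} Suppose that two patterns with the same support both have $t_2\le t$, and that they differ in $j$ signs. Their products agree on all but $2t$ pairs. So $j(s-j)\le2t$ and $\min\{j,s-j\}\le4t/s$. Since also $\tau\le t_2$, at most $2N_S(t)L^{4t/s}$ orbits have $t_2\le t$. For $i\ge1$, the number of orbits with $(i-1)w\le t_2<iw$ is thus at most
\[
2\exp\big(iw(2\Lambda_S+4s^{-1}\log L)\big).
\]
Since $s\le\sigma^2$, each far one has $t_2+t_3/\sigma^2\ge\max\{t_2,w/648\}\ge ciw$. Under the hypothesis on $\mu$, far patterns contribute at most $\min\{1,4\sum_{i\ge1}e^{-c\mu iw}\}\le5e^{-c\mu w}$.
\end{proof}

With more samples a direct procedure suffices. It is a quantitative form of the observation in \cite{GMP} that third moments identify a collision-free orbit.

\begin{proposition}\label{thresh}
Without knowing $s$, one can find $A_u$, and hence $\D(S)$ and $s$, with error probability at most $4Le^{-c\mu}$. One can find the orbit of $u$ with error probability at most $4Le^{-c\mu}+4s^4e^{-c\mu/\sigma^2}$.
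\end{proposition}

\begin{proof}
Suppose that $\Var Y\le V$ with $V\ge1$, and that $\E Y$ is zero or has modulus at least $1$. By \eqref{mom}, testing $Y-\frac12$ and $-Y-\frac12$ finds $\sign\E Y\in\{0,\pm1\}$ with error probability at most $4e^{-cn/V}$. For $d\ne0$ take $Y=A_X(d)$. Here $\sign\E Y=A_u(d)$, and Lemma \ref{var} allows $V=8L\sigma^4$. This proves the first claim.

Next take $Y=\sum_{G\in\G}X^{GI}$ for the triples $I=\{0,x,z\}$ with $x,z\in\D(S)$, of which there are at most $s^4$. Here we may take $V=96L\sigma^6$. We learn which of these triples lie in some $GS$, and for those we learn $(Gu)^I$. Choose one such triple $\{0,x,y\}$. Replacing $\theta$ by $G\theta$, we may assume that it lies in $S$.

We claim that a further point $z\in\D(S)$ lies in $S$ exactly when $\{0,x,z\}$ and $\{0,y,z\}$ are both covered. Indeed, if they are covered and $z\notin S$, the covering sets must be $x-S$ and $y-S$. Then $x-z$ and $y-z$ lie in $S$ and have difference $x-y$, which forces $z=0$, a contradiction. Since $S\subset\D(S)\cup\{0\}$, this determines $S$. Finally, $u(y)$ is the product of $u(0)u(x)u(y)$ and $A_u(x)$, and $u(z)=u(y)A_u(z-y)$ for the other $z\in S$.
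\end{proof}

\subsection{Estimating the Amplitudes}

In the next two lemmas $u$ is given, and we identify signals supported on $S$ with vectors in $\R^S$. Let $y_{ij}$ be the sample mean of $A_X(i-j)$, so that $\E y_{ij}=\theta_i\theta_j$ for distinct $i,j\in S$. We use the inequality
\begin{equation}\label{lap}
\sum_{i<j}(z_i+z_j)^2\ge(s-2)\|z\|^2 .
\end{equation}
Zhang and Zhang \cite[Section 4]{ZZ} use it to prove local stability of the autocorrelation, extending \cite[Lemma 5]{GR}.

\begin{lemma}\label{pilot}
There is an estimator $\tilde\theta$ with pattern $u$ and amplitudes in $[1,M]$ such that $\E\|\tilde\theta-\theta\|^4\le C\mu^{-2}$.
\end{lemma}

\begin{proof}
Let $U(x)=\sum_{i<j}e^{x_i+x_j}$ and $b_i=\sum_{j\ne i}u_iu_jy_{ij}$. Then $\E b=\nabla U(x^*)$, where $x_i^*=\log|\theta_i|$. Let $\tilde x$ minimise $U(x)-\langle b,x\rangle$ over $[0,\log M]^S$, and set $\tilde\theta_i=u_ie^{\tilde x_i}$. By \eqref{lap}, $U$ is $(s-2)$-strongly convex on this box. The optimality condition therefore gives
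\[
(s-2)\|\tilde x-x^*\|^2\le\langle\nabla U(\tilde x)-\nabla U(x^*),\tilde x-x^*\rangle\le\langle b-\E b,\tilde x-x^*\rangle .
\]
Hence $\|\tilde\theta-\theta\|\le M\|b-\E b\|/(s-2)$. Lemma \ref{var} gives $\Var b_i\le4s/\mu$. By invariance, $b_i$ has the law of a quadratic polynomial in Gaussian variables. Hypercontractivity \cite{OD} then gives $\E(b_i-\E b_i)^4\le81(\Var b_i)^2$. So $\E\|b-\E b\|^4\le Cs^4\mu^{-2}$.
\end{proof}

To reach the exact constant we also use the energy and the sum of the signal. For $a\in\R^S$ let
\[
q(a)=\big((a_ia_j)_{i<j},\ \|a\|^2/\sqrt2\big),
\]
and let $J_a$ be the Jacobian of $q$ at $a$. Direct computation gives $\|q(a)-q(a')\|^2=\frac12\|A_a-A_{a'}\|^2$ and
\[
Q_a:=J_a^TJ_a=\operatorname{diag}(\|a\|^2-2a_i^2)+3aa^T .
\]
Suppose that $1\le|a_i|\le M$ for all $i$. We show in Appendix \ref{app} that the eigenvalues $\lambda_1\le\dots\le\lambda_s$ of $Q_a$ satisfy
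\begin{equation}\label{eig}
\frac{s-2}{M^2}\le\lambda_1\le\lambda_s\le4M^2s,\qquad \sum_{i=1}^{s-1}\frac1{\lambda_i}\le\frac{s-1}{s-2}.
\end{equation}

\begin{lemma}\label{onestep}
If $\mu\ge\sigma^2$, there is an estimator with $\E\|\hat\theta-\theta\|^2\le(1+C\sigma^{-1/2})\frac{s-1}{(s-2)\mu}$.
\end{lemma}

\begin{proof}
We use Le Cam's one-step correction. Compute $\tilde\theta$ from the first $n_1=\lceil n/(2\sqrt\sigma)\rceil$ observations. Put $n_2=n-n_1$ and $\mu_i=n_i/(L\sigma^4)$. From the other $n_2$ observations form the unbiased estimate $y$ of $q(\theta)$, whose coordinates are the $y_{ij}$ and the sample mean of $(\|X\|^2-L\sigma^2)/\sqrt2$. Also form the sample mean $\Sigma$ of $\sum_xX(x)$. Write $z=y-q(\theta)$ and $\zeta=\Sigma-\one^T\theta$.

Let $J=J_{\tilde\theta}$ and $Q=Q_{\tilde\theta}$. Define $\hat\theta\in\R^S$ as the minimiser of
\[
\|y-q(\tilde\theta)-J(\hat\theta-\tilde\theta)\|\quad\text{subject to}\quad\one^T\hat\theta=\Sigma .
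\]
Let $K$ be the inverse of the compression of $Q$ to $\one^\perp$, extended by $K\one=0$. Then $KQK=K$. By \eqref{eig} and Cauchy interlacing, $\|K\|\le C/s$ and $\tr K\le\frac{s-1}{s-2}$. With $g=\theta-\tilde\theta$ we have $q(\theta)=q(\tilde\theta)+Jg+q(g)$, and solving the least squares problem gives
\begin{equation}\label{err}
\hat\theta-\theta=KJ^Tz+KJ^Tq(g)+\frac\zeta s(I-KQ)\one .
\end{equation}
Since $\|KJ^T\|^2=\|K\|$ and $\|q(g)\|\le\|g\|^2$, the second term has $L^2$ norm at most $C/\mu_1$ by Lemma \ref{pilot}. Since $\|KQ\|\le C$ and $\E\zeta^2=1/(\sigma^2\mu_2)$, the third has $L^2$ norm at most $C/(\sigma\sqrt{\mu_2})$. Both bounds are at most $C\sigma^{-1/2}\mu^{-1/2}$.

For the first term, fix a vector $\omega$. Up to an additive constant, $\langle\omega,y\rangle$ is the sample mean of $X^TWX$, where $W$ is symmetric and circulant, with $\|W\|_F^2=L\|\omega\|^2/2$ and $\|W\|\le\|\omega\|_1$. This form is $\G$-invariant, so its variance is $2\sigma^4\|W\|_F^2+4\sigma^2\|W\theta\|^2$. Thus $z$ has covariance $\mu_2^{-1}I+\Gamma$, where
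\[
0\le\omega^T\Gamma\omega\le4\sigma^2M^2s\,\|\omega\|_1^2/n_2 .
\]
Each of the $s$ columns of $J$ has $\ell_1$ norm at most $2Ms$. Conditionally on $\tilde\theta$, we obtain
\[
\E\|KJ^Tz\|^2\le\frac{\tr K}{\mu_2}+\|K\|^2\tr(J^T\Gamma J)\le\frac1{\mu_2}\Big(\frac{s-1}{s-2}+\frac{Cs^2}{L\sigma^2}\Big).
\]
Finally $s^2\le2L$ and $\mu/\mu_2\le1+C\sigma^{-1/2}$. The triangle inequality in \eqref{err} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix a representative of each orbit of patterns. We estimate the orbit, and then run an amplitude estimator with its representative. When the orbit is correct, the output equals that of the amplitude estimator run with the true pattern. No independence between the two stages is therefore needed.

(i) Combine Proposition \ref{tour} and Lemma \ref{pilot}. The loss never exceeds $2M\sqrt s$, so the risk is at most $C(\mu^{-1/2}+\sqrt se^{-c\mu s}+\sqrt se^{-c\mu w})$. The middle term is at most $C\mu^{-1/2}$, because $\mu s\ge C\log s$.

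(ii) Combine Proposition \ref{thresh} and Lemma \ref{onestep}, and output $0$ if the first stage returns no pattern. Project the result on the ball of radius $\sigma$, which does not increase the loss. For $\mu\ge C(\log L+\sigma^2\log\sigma)$, a wrong orbit contributes at most
\[
16\sigma^2\big(Le^{-c\mu}+\sigma^8e^{-c\mu/\sigma^2}\big)\le C\sigma^{-3}e^{-c\mu/(4\sigma^2)}\le\frac{C}{\sigma\mu}
\]
to the squared risk.
\end{proof}

\section{Lower Bounds for Collision-Free Signals}\label{low}

This section proves Theorem \ref{lower}. Every signal used has norm at most $M\sqrt s\le\sigma$, so Lemma \ref{chi} applies with $R=M\sqrt s$.

\subsection{Perturbing the Amplitudes}

Let $S$ be a support occurring in $\mathcal S$, and let $a\in(1,M)$. Let $f_1,\dots,f_d\in\R^S$ be orthonormal vectors with coordinate sums zero. Consider the cube
\[
\mathcal B=\Big\{a\one_S+\sum_jx_jf_j:\ |x_j|\le\delta\Big\}.
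\]

\begin{lemma}\label{vt}
Suppose that $\mathcal B\subset(1,M)^S$ and $r:=\delta\sqrt d\le\sqrt s/8$. Then every estimator satisfies
\[
\sup_{\theta\in\mathcal B}\E_\theta\min\{\rho(\hat\theta,\theta),2r\}^2\ge\frac{d}{\mu\beta+\pi^2/\delta^2},
\qquad
\beta=e^{M^2s/2\sigma^2}\Big(\max_{\theta\in\mathcal B,\,j}f_j^TQ_\theta f_j+\frac{Cs^2}{\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}
Put $\theta_0=a\one_S$. By \eqref{meet}, $\|G\theta_0-\theta_0\|\ge\sqrt{2(s-2)}>6r$ for $G\ne\mathrm{id}$. Take the point of the orbit of $\hat\theta$ nearest to $\theta_0$, and let $\theta'$ be its projection on $\mathcal B$. For $\theta\in\mathcal B$ we always have $\|\theta'-\theta\|\le2r$. If $\rho(\hat\theta,\theta)<2r$, the orbit point nearest to $\theta$ is within $3r$ of $\theta_0$, so it is also the one nearest to $\theta_0$. Hence $\|\theta'-\theta\|\le\min\{\rho(\hat\theta,\theta),2r\}$.

Apply Lemma \ref{chi} to $\theta+xf_j$ and $\theta$, divide by $x^2$, and let $x\to0$. By Fatou's lemma, the Fisher information of the whole sample in the direction $f_j$ is at most $\mu\beta$. Give the coordinates $x_j$ independent priors with density $\delta^{-1}\cos^2(\pi x/2\delta)$, whose Fisher information is $\pi^2/\delta^2$. The van Trees inequality \cite{GL} bounds the Bayes squared error of each coordinate below by $(\mu\beta+\pi^2/\delta^2)^{-1}$. Sum over $j$.
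\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(i) and (ii)]
For (i), fix $a=(1+M)/2$. Take $d=\lfloor s/2\rfloor$ vectors $(e_i-e_{i'})/\sqrt2$ on disjoint pairs of $S$, and $\delta=c\min\{1,(\mu s)^{-1/2}\}$. By \eqref{eig}, $\beta\le Cs$, so the bound in Lemma \ref{vt} is at least $cr^2$. Since $\min\{\rho,2r\}^2\le2r\rho$, the risk is at least $cr\ge c\min\{\sqrt s,\mu^{-1/2}\}$.

For (ii) we may assume that $\sigma$ is large in terms of $s$ and $M$, since otherwise the claim is vacuous. Put $\gamma=\sigma^{-1/2}$, $a=1+2\gamma$, $d=s-1$ and $\delta=\gamma/\sqrt d$. On $\mathcal B$ we have $Q_\theta=(s-2)I+3\one\one^T+O_s(\gamma)$, so $\beta\le(s-2)(1+C_s\gamma)$. Also $\pi^2/\delta^2\le C_s\gamma\mu$, because $\mu\ge\sigma^2$. Lemma \ref{vt} gives the claim.
\end{proof}

\subsection{Changing the Pattern}

\begin{proof}[Proof of Theorem \ref{lower}(iii)]
Let $S$ be a support occurring in $\mathcal S$. In the cyclic model take $\theta=\one_S$ and $\phi=\one_{-S}$. In the dihedral model take $\theta$ with support $S$ and sum zero, using entries $\pm1$ and, for odd $s$, a single entry $2$; then take $\phi=-\theta$.

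In both cases the two signals have equal sums and equal autocorrelations, so $nD_{\rm KL}(P_\theta\|P_\phi)\le C\mu w$ by Lemma \ref{chi}. By \eqref{meet}, $\rho(\theta,\phi)^2\ge2(s-2)$. The two error probabilities of any test sum to at least $\frac12e^{-nD_{\rm KL}}$ \cite[Chapter 2]{Tsy}, and the claim follows.
\end{proof}

\begin{lemma}\label{fano}
Let $T_1,\dots,T_K$, with $K\ge2$, be collision-free $s$-sets such that $k(T_i,T_j)>s/8$ and $\tau(T_i,T_j)\le t$ for $i\ne j$. Let $a\in[1,M]$. If $\mu(t+w)\le c\log K$, then the minimax risk over the signals $a\one_{T_i}$ is at least $c\sqrt s$.
\end{lemma}

\begin{proof}
These signals have equal sums and are $\sqrt s/2$-separated in $\rho$. Their autocorrelations are at squared distance at most $4a^4t$. Lemma \ref{chi} gives $nD_{\rm KL}\le C\mu(t+w)\le\frac1{10}\log K$ for every pair. Any test then has maximal error probability at least $1/4$, by Fano's inequality if $K\ge3$ and by Pinsker's if $K=2$.
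\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(iv)]
Recall that at most $L^{2k}$ orbits of sets $T'$ satisfy $k(T,T')\le k$ for a given $T$.

\textbf{The term $s^{-1}\log L$.} If $s>L^{1/9}$, then $\mu\le9cs^{-1}\log s$ and part (i) applies. Otherwise draw $s$ independent uniform points from the arc $\{0,\dots,\lfloor L/2\rfloor\}$. There are at most $s^6$ nontrivial equations between sums of three of them, and each holds with probability at most $6/L$. So with probability at least $1/2$ none holds, and the points then form a nearly $B_3$ set of size $s$. Since $4\,s!\le s^s$ and $2s\le L^{2/9}$, these sets meet at least
\[
\frac{(L/2)^s}{4L\,s!}\ge\frac1L\Big(\frac L{2s}\Big)^s\ge L^{4s/9}
\]
orbits. A greedy choice gives $K\ge L^{4s/9-s/4}$ of them with pairwise $k>s/8$. Apply Lemma \ref{fano} with $t=s^2$, noting that $w\le s^2$.

\textbf{The term $\Lambda$.} By the previous case we may assume that $\Lambda>16s^{-1}\log L$. Choose $S$ and $t$ with $\log N_S(t)=\Lambda(t+w)$. Any two sets counted by $N_S(t)$ have $\tau\le2t$. If they also have $k\le s/8$, then $k\le4t/s$ by Lemma \ref{pairs}. A greedy choice therefore gives
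\[
K\ge N_S(t)L^{-8t/s}\ge N_S(t)^{1/2}>1
\]
sets with pairwise $k>s/8$. Since $\log K\ge\Lambda(t+w)/2$, Lemma \ref{fano} applies when $\mu\le c\Lambda$.
\end{proof}

\section{Minimax Risk and Sample Complexity}\label{final}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem \ref{fixed}]
If the risk is at most $\eps\le c\sqrt{s/\log s}$, then parts (i), (iii) and (iv) of Theorem \ref{lower} force $\mu$ to be at least a constant times each term in the bracket. The converse is Theorem \ref{upper}(i). For $\T_s^*$, Lemma \ref{count}(ii) shows that $\Lambda_S$ is absorbed by the second and third terms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Subsets of collision-free sets are collision-free, so $\T_{s_0}\ne\emptyset$. All lower bounds come from Theorem \ref{lower} with $s=s_0$.

(i) Combine Theorem \ref{upper}(ii) with Theorem \ref{lower}(i) and (ii), noting that $(s-1)/(s-2)$ decreases in $s$.

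(ii) Either $\mu\le2c\log L$ or $\mu\le2c\sigma^2\log\sigma$. In the first case the risk is bounded below by a constant, by Theorem \ref{lower}(iv). In the second it is at least $c'e^{-C\mu/\sigma^2}$, by Theorem \ref{lower}(iii). This is bounded below by a constant if $\mu\le\sigma^2$. Otherwise, for small $c$, it is at least $c'\sigma^{-1/2}\ge c'\mu^{-1/4}$.

(iii) The lower bound follows as in Theorem \ref{fixed}. For the upper bound, let $\mu\ge C(\eps^{-2}+\log L+\sigma^2\log(1/\eps))$. Estimate $s$ by Proposition \ref{thresh}, apply the estimator of Theorem \ref{upper}(i) for that value, and project on the ball of radius $\sigma$. By Lemma \ref{count}(i), the hypothesis of Theorem \ref{upper}(i) holds for every $s$. The risk on $\T_s$ is thus at most
\[
C\big(\mu^{-1/2}+\sqrt s\,e^{-c\mu s^3/\sigma^2}+\sigma Le^{-c\mu}\big),
\]
which is at most $\eps$ uniformly in $s$ when the constant in the condition on $\mu$ is large.
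\end{proof}

\subsection{The Restricted Dihedral Class}

Let $\G$ be dihedral, $M>1$, $7\le s_0\le s_1$ and $0<\eta<Ms_1$. Following \cite{GMMP}, let $\T'$ consist of the signals in $\bigcup_{s_0\le s\le s_1}\T_s$ that satisfy $|\sum_i\theta(i)|\ge\eta$ and are supported in a shift of $\{0,\dots,\lfloor L/2\rfloor\}$. These restrictions remove the $\sigma^6$ term and no other.

\begin{corollary}
Suppose that $\sigma\ge M\sqrt{s_1}$ and $\T'\cap\T_{s_1}\ne\emptyset$. For $0<\eps\le c$,
\[
n^*(\T',\eps)\asymp L\sigma^4(\eps^{-2}+\log L),
\]
with constants depending only on $M$, $s_1$ and $\eta$.
\end{corollary}

\begin{proof}
For the lower bound, take $s=s_1$ and a fixed $a\in(\max\{1,\eta/s_1\},M)$ in the proofs of Theorem \ref{lower}(i) and of the first part of (iv), starting from a support that occurs in $\T'$. All signals used there then lie in $\T'$.

For the upper bound we use \cite[Proposition B.1]{GMMP}, which rests on \cite{BG}: two collision-free signals supported in such arcs, with at least seven nonzero entries and equal autocorrelations, lie in the same dihedral orbit up to sign. Proposition \ref{thresh} therefore gives the orbit of $u$ up to sign, with error probability at most $4Le^{-c\mu}$. Lemma \ref{pilot} then gives $\tilde\theta$ up to sign. Choose the sign so that the coordinate sum has the sign of the sample mean $\Sigma$ of $\sum_xX(x)$. This choice is correct unless $|\one^T(\tilde\theta-\theta)|\ge\eta$ or $|\Sigma-\one^T\theta|\ge\eta$. By Markov's inequality these events have probability at most $C\mu^{-1/2}$. The loss is bounded, so the risk is at most $C(\mu^{-1/2}+Le^{-c\mu})$.
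\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}
\bibitem{BNR} A.~S. Bandeira, J.~Niles-Weed and P.~Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2 (2020). arXiv:1702.08546.
\bibitem{BG} A.~Bekir and S.~W. Golomb. There are no further counterexamples to S.~Piccard's theorem. \emph{IEEE Trans. Inform. Theory} 53 (2007).
\bibitem{BE} T.~Bendory and D.~Edidin. The sample complexity of sparse multi-reference alignment and single-particle cryo-electron microscopy. arXiv:2210.15727.
\bibitem{BMS} T.~Bendory, O.~Mickelin and A.~Singer. Sparse multi-reference alignment: sample complexity and computational hardness. arXiv:2109.11656.
\bibitem{Birge} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65 (1983).
\bibitem{DFZ} Z.~Dou, Z.~Fan and H.~Zhou. Rates of estimation for high-dimensional multi-reference alignment. arXiv:2205.01847.
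\bibitem{GMP} S.~Ghosh, S.~S. Mukherjee and J.~B. Pan. Minimax-optimal estimation for sparse multi-reference alignment with collision-free signals. arXiv:2312.07839, version of December 2023.
\bibitem{GMMP} S.~Ghosh, S.~S. Mukherjee, S.~Mukherjee and J.~B. Pan. Minimax-optimal estimation for sparse multi-reference alignment with collision-free signals. arXiv:2312.07839, revised version.
\bibitem{GR} S.~Ghosh and P.~Rigollet. Sparse multi-reference alignment: phase retrieval, uniform uncertainty principles and the beltway problem. arXiv:2106.12996.
\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995).
\bibitem{GMW} B.~Gordon, W.~H. Mills and L.~R. Welch. Some new difference sets. \emph{Canad. J. Math.} 14 (1962).
\bibitem{HL} H.~Halberstam and R.~R. Laxton. Perfect difference sets. \emph{Proc. Glasgow Math. Assoc.} 6 (1964).
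\bibitem{LM} G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22 (2020).
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{PWBRS} A.~Perry, J.~Weed, A.~S. Bandeira, P.~Rigollet and A.~Singer. The sample complexity of multireference alignment. \emph{SIAM J. Math. Data Sci.} 1 (2019).
\bibitem{RBO} E.~Romanov, T.~Bendory and O.~Ordentlich. Multi-reference alignment in high dimensions: sample complexity and phase transition. arXiv:2007.11482.
\bibitem{Singer} J.~Singer. A theorem in finite projective geometry and some applications to number theory. \emph{Trans. Amer. Math. Soc.} 43 (1938).
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{ZZ} R.~Zhang and H.~Zhang. Stability of sparse crystallographic phase retrieval. arXiv:2611.40405.
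\end{thebibliography}

\appendix
\section{Appendix: The Eigenvalue Bounds}\label{app}

We prove \eqref{eig}. Clearly $\lambda_s\le4\|a\|^2\le4M^2s$. As in \cite[Theorem 4.4]{ZZ}, inequality \eqref{lap} gives
\[
h^TQ_ah\ge\sum_{i<j}a_i^2a_j^2\Big(\frac{h_i}{a_i}+\frac{h_j}{a_j}\Big)^2\ge\frac{s-2}{M^2}\|h\|^2 .
\]

It remains to bound the sum of reciprocals. Put $r=s-2$, order the entries so that $a_1^2\ge\dots\ge a_s^2$, and let $d_i=\|a\|^2-2a_i^2$. Since $3aa^T$ is positive semidefinite, $\lambda_i\ge d_i$ for all $i$. If $d_1\ge r$, we are done.

Otherwise write $d_1=r-y$ with $y>0$. Since $d_1+d_2=2\sum_{i\ge3}a_i^2\ge2r$, we have $d_i\ge r+y$ for $i\ge2$. Set
\[
Z=r+y+ry,\qquad \kappa=\frac{r^2y}{Z},\qquad \lambda=r-\kappa=\frac{r(r+y)}{Z}.
\]
It suffices to prove $\lambda_1\ge\lambda$, because then
\[
\sum_{i=1}^{s-1}\frac1{\lambda_i}\le\frac1\lambda+\frac r{r+y}=\frac1r+\frac y{r+y}+\frac r{r+y}=\frac{s-1}{s-2}.
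\]
If $\kappa\ge y$, then $\lambda\le d_1\le\lambda_1$. Assume therefore that $\kappa<y$, that is, $Z>r^2$. Then $d_1<\lambda<d_2$. Put $B=\sum_{i\ge2}a_i^2\ge r+1$, so that $a_1^2=B-r+y$. We have
\[
\sum_i\frac{a_i^2}{\lambda-d_i}\ge\frac{B-r+y}{y-\kappa}-\frac B{y+\kappa}\ge\frac{1+y}{y-\kappa}-\frac{r+1}{y+\kappa}
=\frac Z{Z-r^2}\cdot\frac{y^2+r^2}{y(y+r)}\ge\frac12 .
\]
The second inequality holds because the expression before it increases with $B$. The equality uses $Z+r^2=(r+1)(r+y)$ and $(1+y)(r+y)=Z+y^2$. It follows that both factors in
\[
\det(Q_a-\lambda I)=\prod_i(d_i-\lambda)\cdot\Big(1-3\sum_i\frac{a_i^2}{\lambda-d_i}\Big)
\]
are negative, so the determinant is positive. Since $\lambda_2\ge d_2>\lambda$, this forces $\lambda_1>\lambda$. \qed

\end{document}
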